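\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}

\title{Flow Matching beyond Gr\"onwall:\\ A Sharp Cube-Root Law for the Learned Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching (FM) controls a velocity error along the true probability path, but generates samples along the learned one. The standard passage between the two loses a factor $e^{\Lambda}$, where $\Lambda$ is the time integral of the Lipschitz constant of the learned field. For a latent generator with noise level $\sigma$, this factor is $e^{C/\sigma^2}$. We show that in fixed ambient dimension $D$ the loss is only polynomial. If the noiseless signal is covered by $N$ balls of radius $\sigma$ and the time-weighted $L^2$ velocity error is $\eps$, then $W_1$ and $W_2^2$ are at most $(N^2\Lambda^D\eps^2)^{1/3}$ up to logarithms. No regularity of the target is assumed, and the sampler is not modified. Matching lower bounds, valid for $N$ up to about $1/\sigma$, show that none of the three exponents can be improved. The cube root already occurs for one smooth planar curve. When the population flow has bounded expansion, the sharp $W_2$ bound is $\Lambda^{D/2}\eps$, so the Lipschitz threshold for consistency is $\eps^{-2/D}$ rather than $\log(1/\eps)$. Polynomial guarantees follow for vanishing noise, exact low-dimensional support, and an Euler sampler.
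\end{abstract}

\section{Introduction}

Flow Matching fits a velocity field by least squares and samples by solving the corresponding ODE \citep{lipman,albergo,liu}. Its statistical theory therefore has two parts. One bounds the excess regression risk $\cR$ of the fitted field $v$. The other converts $\cR$ into a distance between the generated law $\widehat\pi_1$ and the target $\pi_1$. This paper determines how much is lost in the second part.

For Lipschitz fields, such as ReLU networks, the standard tool is Gr\"onwall's inequality \citep{albergo,benton}:
\begin{equation}
 W_2(\widehat\pi_1,\pi_1)\le e^{\Lambda}\sqrt{\cR},
 \qquad \Lambda=\int_0^1\Lip(v(\cdot,t))\,dt .
 \label{eq:gronwall}
\end{equation}
The exponential has shaped the subject. It is controlled by restricting the target and building a one-sided Lipschitz bound into the network \citep{gaojiao}, or it is offset by networks of exponential size \citep{kunkel}.

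The noisy latent-generator model of \citet{yakovlev} shows the difficulty clearly. Here
\begin{equation}
 X_1=g^*(U)+\sigma\xi,\qquad U\sim\operatorname{Unif}([0,1]^d),\qquad \xi\sim\mathcal N(0,I_D),
 \label{eq:latent}
\end{equation}
and $g^*$ is any $\beta$-H\"older map into the unit ball. \citet{hao} prove a risk bound of order $n^{-2\beta/(2\beta+d)}$ whose constant is polynomial in $1/\sigma$. Their class has $\Lambda\asymp\sigma^{-2}$, so the resulting Wasserstein bound carries the factor $e^{C/\sigma^2}$ and is uninformative for $\sigma\ll(\log n)^{-1/2}$. They leave vanishing noise open. The obstacle is not only the learned field: where the image of $g^*$ folds back, the population flow itself separates trajectories by a factor $e^{c/\sigma^2}$.

We show that both exponentials disappear if one changes the power of the risk. Suppose that the signal lies in $N$ balls of radius $\sigma$. Then, up to logarithms,
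\begin{equation}
 W_1(\widehat\pi_1,\pi_1)\vee W_2^2(\widehat\pi_1,\pi_1)\lesssim\bigl(N^2\Lambda^D\eps^2\bigr)^{1/3},
 \label{eq:law}
\end{equation}
where $\eps\lesssim\sqrt{\cR/\sigma}$ is a time-weighted velocity error. In the model \eqref{eq:latent} with $\beta\ge1$, one has $N\lesssim\sigma^{-d}$. Thus the geometry of the target is paid for in the latent dimension, and the roughness of the learned field in the ambient dimension.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{Polynomial stability for every bounded signal.} We prove \eqref{eq:law} for the unmodified ODE sampler, assuming neither second derivatives nor an accurate Jacobian (Theorem~\ref{thm:cube}).

\item \textbf{A polynomial replacement for \eqref{eq:gronwall}.} If the population flow has bounded expansion, then $e^\Lambda$ can be replaced by $\Lambda^{D/2}$, up to logarithms and uniformly in $\sigma\ge0$ (Theorem~\ref{thm:linear}).

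\item \textbf{Matching lower bounds.} The exponents in both statements are optimal (Theorems~\ref{thm:lower} and~\ref{thm:gauss}). In the model \eqref{eq:latent} with $\Lambda\asymp\sigma^{-2}$, any bound on $W_2^2$ that is linear in $\cR$ must have a constant $e^{c/\sigma^2}$.

\item \textbf{Vanishing noise.} The estimator of \citet{hao} remains consistent at polynomially small noise. We also treat $\sigma=0$ and a discretization that needs no temporal regularity (Section~\ref{sec:conv}).
\end{itemize}

\subsection{Other Related Work}

\paragraph{Deterministic samplers.}
Polynomial total-variation bounds are known under an accurate Jacobian \citep{li}, under bounded second derivatives of the learned field \citep{hhl}, or with a stochastic corrector \citep{chen}. \citet{hlh} find the sharp Kullback--Leibler exponent when the divergence is H\"older, and show that bounded Jacobians alone allow persistent Kullback--Leibler error. \citet{zhou} shows that small risk does not prevent the moments of an Euler sampler from diverging. Wasserstein bounds based on a one-sided Lipschitz constant of the learned field appear in \citet{stephanovitch} and \citet{gaojiao}. We know of no earlier polynomial Wasserstein bound for merely Lipschitz fields and general targets.

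\paragraph{Tools.}
Maximal functions were used to compare flows by \citet{crippa}; see \citet{cont} for logarithmic stability of learned flows. The Crippa--De Lellis estimate requires control of the compression of both flows. Here the learned flow may compress volume by $e^{D\Lambda}$, so we evaluate the maximal function only along the population flow. Our local interpolation step is of Gagliardo--Nirenberg type, as is the argument of \citet{hhl}. Bounds on posterior moments by the log-density go back to \citet{jiang}. The worst-case factor $e^{1/(2\sigma^2)}$ for the population flow appears in \citet{mikulincer}. The failure in our lower bound, mass left between modes, resembles the one observed by \citet{aithal}.

\section{Problem Setup and Preliminaries}

\subsection{Notation and conventions}
We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B(z,r)$ for a closed ball, and $\clip_R$ for projection onto $\mathcal B(0,R)$. Unless stated otherwise, $C,c>0$ depend only on $D$ and may change from line to line. The class $\cP(N,s)$ consists of the laws on $\mathcal B(0,1)\subset\R^D$ whose support is covered by $N$ balls of radius $s$.

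\subsection{Noisy latent Flow Matching}

\paragraph{Target and interpolation.}
Let $G\sim\mu$ take values in $\mathcal B(0,1)$, and let $X_0,\xi\sim\mathcal N(0,I_D)$, all independent. For $0\le\sigma<1$, put $X_1=G+\sigma\xi$, $X_t=(1-t)X_0+tX_1$ and $\pi_t=\operatorname{Law}(X_t)$. Gaussian conditioning gives the population velocity
\[
 v^*(x,t)=a_tx+b_t\E[G\mid X_t=x],\qquad
 q_t=(1-t)^2+\sigma^2t^2,\quad a_t=\frac{q_t'}{2q_t},\quad b_t=\frac{1-t}{q_t};
\]
see \citet[Lemma~2.1]{hao}. In the model \eqref{eq:latent} with H\"older radius $H$, a grid on the latent cube shows that, for $0<s<1$,
\begin{equation}
 \mu\in\cP(N,s)\quad\text{with}\quad N\le C_{D,d,\beta,H}\,s^{-d_*},\qquad d_*:=D\wedge\frac d{\beta\wedge1}.
 \label{eq:cover}
\end{equation}

\paragraph{Learned velocities.}
A velocity is a Borel field $v$ with $\int_0^1\|v(0,t)\|dt<\infty$ and
$\Lambda(v):=\int_0^1\Lip(v(\cdot,t))\,dt<\infty$.
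If the flow is stopped early, these conditions are needed only up to the stopping time. The law at time $t$ of its flow, started from $\pi_0$, is $\widehat\pi_t$. We call $v$ \emph{clipped} if $v=a_tx+b_tf$ with $\|f\|\le2$. Every member of the class of \citet{hao} is clipped. The excess risk and the weighted error are
\[
 \cR(v):=\int_0^1\|v-v^*\|_{L^2(\pi_t)}^2\,dt,\qquad
 \cE(v):=\int_0^1\|v-v^*\|_{L^2(\pi_t)}\frac{dt}{\sqrt{q_t}} .
\]
Since $\int_0^1q_t^{-1}dt=\pi/(2\sigma)$ for $\sigma>0$,
\begin{equation}
 \cE(v)^2\le\frac{\pi}{2\sigma}\cR(v).
 \label{eq:ER}
\end{equation}

\subsection{The normalized flow}
Use the state $z=x/\sqrt{q_t}$ and the clock $\theta(t)=t/\sqrt{q_t}$, for which $\theta'=b_t/\sqrt{q_t}$. The interval $[0,t_0]$ becomes $[0,\Theta]$ with $\Theta=\theta(t_0)$, and $\Theta=1/\sigma$ when $t_0=1$. The variable $X_t/\sqrt{q_t}$ has the law of $\theta G+\xi$, with density
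\[
 p_\theta=(2\pi)^{-D/2}e^{-\psi_\theta},\qquad \psi_\theta(z):=-\log\E e^{-\|z-\theta G\|^2/2}\ge0 .
\]
Write any velocity as $v=a_tx+b_tf$, and set
\[
 F_{\theta(t)}(z):=f(\sqrt{q_t}\,z,t),\qquad m_\theta(z):=\E[G\mid\theta G+\xi=z],\qquad \Delta_\theta:=F_\theta-m_\theta .
\]
The population and learned ODEs become
\[
 \dot Z_\theta=m_\theta(Z_\theta),\qquad \dot Y_\theta=F_\theta(Y_\theta),\qquad Y_0=Z_0\sim\pi_0 .
\]
We write $Z_\theta=\Phi_\theta(Z_0)$. Because $b_t\sqrt{q_t}\le1$, the errors accumulated up to $t_0$ satisfy
\begin{equation}
 \cE=\int_0^\Theta\|\Delta_\theta\|_{L^2(p_\theta)}d\theta,\qquad
 \cR\le\int_0^\Theta\|\Delta_\theta\|^2_{L^2(p_\theta)}d\theta .
 \label{eq:errors}
\end{equation}
With $\Lambda_F:=\int_0^\Theta\Lip(F_\theta)\,d\theta$, we also have
\begin{equation}
 \Bigl|\Lambda_F-\int_0^{t_0}\Lip(v(\cdot,t))\,dt\Bigr|\le\int_0^{t_0}|a_t|\,dt\le\log(2+2\Theta).
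 \label{eq:budget}
\end{equation}
Indeed, $q_t^{-1/2}\le1+\theta(t)$, and $q_t$ first decreases and then increases by at most a factor two. Finally, define
\[
 K_\theta:=\int_0^\theta\|\nabla m_s(Z_s)\|\,ds,\qquad \Psi:=\psi_\Theta(Z_\Theta).
\]

\begin{lemma}[Expansion and density]\label{lem:geometry}
The following hold for every $\mu$.
\begin{enumerate}
\item[(i)] $\nabla\psi_\theta=z-\theta m_\theta$ and $\|\nabla\psi_\theta\|^2\le2\psi_\theta$. Moreover,
\[
 0\preceq\nabla m_\theta\preceq\Bigl(\theta\wedge\frac{2\psi_\theta}\theta\Bigr)I_D,\qquad
 \|\nabla^2m_\theta\|\le C\Bigl(\theta^2\wedge\frac{(1+\psi_\theta)^{3/2}}{\theta}\Bigr).
\]
\item[(ii)] $Z_\theta\sim p_\theta$, and $K_\theta\le\psi_\theta(Z_\theta)\le\Psi$ for $0\le\theta\le\Theta$.
\item[(iii)] If $\mu\in\cP(N,1/\Theta)$, then $\Pr(\Psi>u)\le CN(1+u)^{D/2}e^{-u}$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:geometry}. The expansion factor $e^{K_\Theta}$ can be exponential in $\sigma^{-2}$. By (ii) and (iii), however, it exceeds $x$ only with probability about $N/x$.

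\section{Stability of the Learned Flow}

\begin{theorem}[Cube-root stability]\label{thm:cube}
Let $0<\sigma<1$, $\mu\in\cP(N,\sigma)$, $0<\eps\le1/2$ and $\ell:=\log(e/(\sigma\eps))$. Every clipped velocity with $\Lambda(v)\le\Lambda$ and $\cE(v)\le\eps$ satisfies
\begin{equation}
 W_1(\widehat\pi_1,\pi_1)\vee W_2^2(\widehat\pi_1,\pi_1)
 \le C\ell^{(D+5)/3}\bigl\{N^2(\Lambda+\ell)^D\eps^2\bigr\}^{1/3}.
 \label{eq:cube}
\end{equation}
Even without clipping, the right-hand side bounds the probability that the learned and population trajectories from a common initial point end more than $\sigma$ apart.
\end{theorem}

The power of $\eps$ improves to one when the population flow is regular. Only the population field then appears in an exponent.

\begin{theorem}[Linear stability for regular targets]\label{thm:linear}
Let $0\le\sigma<1$, and suppose that
\begin{equation}
 \int_s^t\sup_x\lambda_{\max}\bigl(\nabla_xv^*(x,u)\bigr)\,du\le\Lambda^*,\qquad 0\le s\le t<1 .
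 \label{eq:onesided}
\end{equation}
Let $0<\eps\le1/2$ and $\ell:=\log(e/\eps)$. If $\|v\|\le B$, $\Lambda(v)\le\Lambda$ and $\int_0^1\|v-v^*\|_{L^2(\pi_t)}dt\le\eps$, then
\[
 W_2(\widehat\pi_1,\pi_1)\le Ce^{\Lambda^*}(1+B)\,\ell^{7/2}(\Lambda+\ell)^{D/2}\eps .
\]
In particular, one may take any $\eps\in(0,1/2]$ with $\eps^2\ge\cR(v)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:stability}.

\paragraph{Constraints on the network.}
By Lemma~\ref{lem:geometry}, condition \eqref{eq:onesided} holds with $\Lambda^*=1+1/(2\sigma^2)$ whenever $\sigma>0$. Bounds that remain finite at $\sigma=0$ are known for regular densities \citep{stephanovitch,gaojiao}. For such targets, polylogarithmic $B$ and $\Lambda$ cost only logarithmic factors, and no one-sided constraint on the network is needed. Consistency survives even when $\Lambda=\eps^{-\alpha}$ with $\alpha<2/D$. In comparison, \eqref{eq:gronwall} requires $\Lambda\le\log(1/\eps)$.

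\paragraph{Proof sketch.}
Gr\"onwall's argument evaluates the error at the true position and pays for the expansion of the learned field. We evaluate the error at the learned position and pay for the expansion of the true field. The risk does not directly control the error there. But a large value of a Lipschitz function persists on a small ball, and this ball is visible to a maximal function centered at the true position.

Fix a level $A\ge1\vee\log(1+\Theta)$. Put $\rho:=cA^{-5/2}$ with $c$ small, and
\[
 M_\theta(z):=\sup_{0<r\le2\rho}\Bigl(\frac1{|\mathcal B(z,r)|}\int_{\mathcal B(z,r)}\|\Delta_\theta\|^2\Bigr)^{1/2}.
\]
We allow a forcing term $\zeta$, which will account for discretization.

\begin{proposition}[Pathwise comparison]\label{prop:path}
Let $Y$ be absolutely continuous with $Y_0=Z_0$ and $\dot Y_\theta=F_\theta(Y_\theta)+\zeta_\theta$. Put $r_\theta:=\|Y_\theta-Z_\theta\|$ and $\tau:=\Theta\wedge\inf\{\theta:r_\theta\ge\rho\}$. On the event $\{\Psi\le A\}$,
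\[
 r_\theta\le C\int_0^\theta e^{K_\theta-K_s}\bigl\{(\Lambda_F+A)^{D/2}M_s(Z_s)+\|\zeta_s\|\bigr\}\,ds,\qquad \theta\le\tau .
\]
\end{proposition}

The time integral of $M_s(Z_s)$ has tails of order $x^{-2}$, and $e^{K_\Theta}$ has tails of order $x^{-1}$. Whatever their dependence, the product has tails of order at most $x^{-2/3}$. This is the source of the cube root.

\section{Lower Bounds}

\begin{theorem}[Sharpness of the cube-root law]\label{thm:lower}
Let $D\ge2$, $0<\sigma<1$, $0<\eps\le1/2$ and $\ell:=\log(e/(\sigma\eps))$.
\begin{enumerate}
\item[(i)] Suppose that $2\le N\le c/(\sigma\sqrt\ell)$ and $\Lambda\ge C\ell$. Let $\mu$ be uniform on the points $(j/N,0,\ldots,0)$, $0\le j<N$. There is a clipped velocity with $\Lambda(v)\le\Lambda$, $\cE(v)\le\eps$ and $\cR(v)\le\eps^2$ such that
\[
 W_1(\widehat\pi_1,\pi_1)\wedge W_2^2(\widehat\pi_1,\pi_1)\ge c\bigl\{1\wedge(N^2\Lambda^D\eps^2)^{1/3}\bigr\}.
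\]
\item[(ii)] There is a fixed $C^\infty$ planar curve $g^*:[0,1]\to\mathcal B(0,1)$ with the following property in the model \eqref{eq:latent}. If $\sigma\sqrt\ell\le c$ and $\Lambda\ge C\ell\log(1/(\sigma\sqrt\ell))$, then some clipped velocity with $\Lambda(v)\le\Lambda$, $\cE(v)\le\eps$ and $\cR(v)\le\eps^2$ satisfies
\[
 W_1(\widehat\pi_1,\pi_1)\wedge W_2^2(\widehat\pi_1,\pi_1)\ge c\bigl\{1\wedge(\Lambda^D\eps^2)^{1/3}\bigr\}.
\]
\end{enumerate}
\end{theorem}

In the range of (i), Theorems~\ref{thm:cube} and~\ref{thm:lower} determine the worst-case values of both $W_1$ and $W_2^2$ within a factor $C\ell^{(D+5)/3}$. A logarithmic lower bound on $\Lambda$ is necessary, since \eqref{eq:gronwall} gives $\eps^{1-o(1)}$ when $\Lambda=o(\log(1/\eps))$.

Part (ii) applies to every $d$ and $\beta$, for large enough $H$, because a generator may ignore latent coordinates. For small $\sigma$, choose $\eps$ so that $\sigma\sqrt\ell=c$. This gives a field with $\Lambda(v)\le C\sigma^{-2}$ and $W_2^2\ge e^{c/\sigma^2}\cR(v)$. So the exponential constant in \citet[Theorem~5.2]{hao} cannot be removed from a linear bound that uses only $\Lambda(v)$ and $\cR(v)$. The same choice shows that $1/3$ is the largest power of $\cR$ compatible with a constant polynomial in $1/\sigma$.

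\begin{theorem}[Sharpness of the linear bound]\label{thm:gauss}
Let $D\ge1$, $\mu=\delta_0$ and $\sigma=1/2$, so that \eqref{eq:onesided} holds with $\Lambda^*=1$. For $0<\eps\le1/2$ and $\Lambda\ge C$, there is a velocity with $\|v\|\le C\sqrt{\log(e/\eps)}$, $\Lambda(v)\le\Lambda$, $\cR(v)\le\eps^2$ and
\[
 W_1(\widehat\pi_1,\pi_1)\ge c\bigl(1\wedge\Lambda^{D/2}\eps\bigr).
\]
\end{theorem}

\paragraph{Proof sketch.}
A small periodic field first gathers most of the Gaussian mass near a fine lattice. The clusters are then merged, one dyadic scale at a time, by fields supported near them. The risk is computed under the true law and barely sees these fields. Reaching spacing $h$ costs an $L^2$ error of only $h\Lambda^{-D/2}$, which gives Theorem~\ref{thm:gauss}.

For Theorem~\ref{thm:lower}, we run this cascade only in slabs of width $h$ around the hyperplanes that separate the basins of different modes. It traps mass of order $Nh$ at a squared error of order $Nh^3\Lambda^{-D}$. The population flow carries the trapped mass into regions of negligible density, where the field can be changed almost for free. Eliminating $h$ gives the bound. Appendix~\ref{app:lower} contains the proofs.

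\section{Distributional Convergence under Vanishing Noise}\label{sec:conv}

\subsection{Continuous-time transport}
In this subsection the model is \eqref{eq:latent}, and constants may depend on $(D,d,\beta,H)$. We use the following consequence of \citet[Theorems~3.1 and~4.5]{hao}. Fix $\alpha<(\beta\wedge\frac12)/(2\beta+d)$. For large $n$ and $n^{-\alpha}\le\sigma<1$, their ReLU empirical risk minimizer $\widehat v$ is clipped, has $\Lambda(\widehat v)\le C\sigma^{-2}$, and with probability at least $1-1/n$ satisfies
\begin{equation}
 \cR(\widehat v)\le C\sigma^{-2}n^{-2\beta/(2\beta+d)}(\log n)^C .
 \label{eq:hao}
\end{equation}

\begin{corollary}[Polynomially small noise]
On the event \eqref{eq:hao}, the flow of $\widehat v$ satisfies
\[
 W_1(\widehat\pi_1,\pi_1)\vee W_2^2(\widehat\pi_1,\pi_1)\le C(\log n)^C\bigl\{\sigma^{-(2d_*+2D+3)}\,n^{-2\beta/(2\beta+d)}\bigr\}^{1/3}.
\]
\end{corollary}

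\begin{proof}
Insert \eqref{eq:cover}, \eqref{eq:ER} and \eqref{eq:hao} into \eqref{eq:cube}. If the resulting $\eps$ exceeds $1/2$, use instead that $W_2\le3$ for every clipped velocity.
\end{proof}

\begin{corollary}[Exact-support limit]
Let $0\le\sigma<1$, $0<s\le1/2$, $0<R\le s/4$ and $\ell:=\log(e/(sR))$. If $v$ is clipped, $\int_0^{1-s}\Lip(v(\cdot,t))dt\le\Lambda$, and its excess risk on $[0,1-s]$ is at most $R$, then
\[
 W_1(\widehat\pi_{1-s},\pi_1)\le Cs+C\ell^{(D+5)/3}\bigl\{s^{-2d_*-1}(\Lambda+\ell)^DR\bigr\}^{1/3}.
\]
\end{corollary}

\begin{proof}
For $t_0=1-s$ we have $\Theta\le1/s$ and $\int_0^{t_0}q_t^{-1}dt\le1/s$. Apply Proposition~\ref{prop:average} with $\eps=\sqrt{R/s}$ and \eqref{eq:cover}. At time $t_0$, the distance between the two trajectories is $\sqrt{q_{t_0}}\,r_\Theta\le3\wedge r_\Theta$. Finally, $W_1(\pi_{t_0},\pi_1)\le s\,\E\|X_1-X_0\|$.
\end{proof}

For polylogarithmic $\Lambda$, the choice $s=R^{1/(2d_*+4)}$ gives an error of that order up to logarithms. The bound is uniform in $\sigma$, and for $\beta\ge1$ its exponent is at least $1/(2d+4)$ in every ambient dimension.

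\subsection{Euler discretization}
We use the randomized Euler method of \citet{stengle} in normalized time. For $S$ steps of size $h=1/(\sigma S)$ and independent uniform variables $U_k$ on $[0,1]$, set
\[
 \widetilde Z_0\sim\pi_0,\qquad \widetilde Z_{k+1}=\widetilde Z_k+hF_{(k+U_k)h}(\widetilde Z_k).
\]

\begin{proposition}[Polynomially many steps]\label{prop:euler}
Let $v$ be a clipped velocity as in Theorem~\ref{thm:cube}. If $S\ge(\Lambda+\ell)/(\sigma\eps)^2$, then \eqref{eq:cube} also holds for the law of $\sigma\widetilde Z_S$.
\end{proposition}

The proof is in Appendix~\ref{app:euler}. In comparison, the Euler bound of \citet[Proposition~5.4]{hao} assumes temporal regularity of the fitted field and has a constant $e^{C/\sigma^3}$.

\section{Discussion and Conclusion}

In fixed dimension, a Lipschitz velocity with small FM risk generates an accurate distribution for every bounded signal, with only polynomial losses. Two mechanisms account for these losses. The learned field can concentrate mass on sets that the risk barely sees, which costs $\Lambda^{D/2}$. The population flow can then separate that mass from the data, which produces the cube root.

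Several questions remain. Our constants depend on $D$, and the logarithms are not optimized. The lower bounds concern arbitrary Lipschitz fields of small risk, and we do not claim that training produces such fields. The power of $N$ is proved optimal only for $N$ up to about $1/\sigma$. The best power of $1/\sigma$ for a H\"older generator with given $(d,\beta)$ is therefore still open.

\begin{thebibliography}{99}\small
\bibitem[Aithal et~al.(2024)]{aithal} S.~K. Aithal, P.~Maini, Z.~C. Lipton, and J.~Z. Kolter. Understanding hallucinations in diffusion models through mode interpolation. \emph{NeurIPS}, 2024.
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo} M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.
\bibitem[Benton et~al.(2024)]{benton} J.~Benton, G.~Deligiannidis, and A.~Doucet. Error bounds for flow matching methods. \emph{TMLR}, 2024.
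\bibitem[Chen et~al.(2023)]{chen} S.~Chen, S.~Chewi, H.~Lee, Y.~Li, J.~Lu, and A.~Salim. The probability flow ODE is provably fast. \emph{NeurIPS}, 2023.
\bibitem[Cont(2026)]{cont} R.~Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.
\bibitem[Crippa and De~Lellis(2008)]{crippa} G.~Crippa and C.~De~Lellis. Estimates and regularity results for the DiPerna--Lions flow. \emph{J. Reine Angew. Math.}, 616:15--46, 2008.
\bibitem[Gao and Jiao(2026)]{gaojiao} Y.~Gao and Y.~Jiao. Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225, 2026.
\bibitem[Hao and Ji(2026)]{hao} L.~Hao and S.~Ji. Flow matching under noisy latent structure: Beyond exact low-dimensional support. arXiv:2609.38918, 2026.
\bibitem[Huang et~al.(2024)]{hhl} D.~Z. Huang, J.~Huang, and Z.~Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.
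\bibitem[Huang et~al.(2026)]{hlh} D.~Huang, T.~Li, and J.~Huang. Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058, 2026.
\bibitem[Jiang and Zhang(2009)]{jiang} W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.}, 37:1647--1684, 2009.
\bibitem[Kunkel and Trabs(2025)]{kunkel} L.~Kunkel and M.~Trabs. On the minimax optimality of flow matching through the connection to kernel density estimation. Preprint, 2025.
\bibitem[Li et~al.(2024)]{li} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
\bibitem[Lipman et~al.(2023)]{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem[Liu et~al.(2023)]{liu} X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.
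\bibitem[Mikulincer and Shenfeld(2023)]{mikulincer} D.~Mikulincer and Y.~Shenfeld. On the Lipschitz properties of transportation along heat flows. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2023.
\bibitem[Stengle(1990)]{stengle} G.~Stengle. Numerical methods for systems with measurable coefficients. \emph{Appl. Math. Lett.}, 3:25--29, 1990.
\bibitem[St\'ephanovitch(2026)]{stephanovitch} A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem[Yakovlev and Puchkin(2025)]{yakovlev} K.~Yakovlev and N.~Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. \emph{COLT}, 2025.
\bibitem[Zhou(2026)]{zhou} Y.~Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.
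\end{thebibliography}

\appendix

\section{Structural Properties of the Population Flow}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
(i) Let $\E_z$ denote expectation given $\theta G+\xi=z$. Bayes' formula gives $\E_ze^{\|\xi\|^2/2}=e^{\psi_\theta(z)}$. By Jensen's inequality, $\E_z\|\xi\|^2\le2\psi_\theta$. By Markov's inequality, $\|\xi\|^2/2>\psi_\theta+u$ has conditional probability at most $e^{-u}$, so $\E_z\|\xi\|^3\le C(1+\psi_\theta)^{3/2}$. Differentiation gives
\[
 \nabla\psi_\theta=\E_z\xi,\qquad \nabla m_\theta=\theta\,\E_z(G-m_\theta)^{\otimes2},\qquad \nabla^2m_\theta=\theta^2\,\E_z(G-m_\theta)^{\otimes3}.
\]
The bounds follow from $\|G\|\le1$ and from $\theta(G-m_\theta)=\E_z\xi-\xi$.

(ii) Differentiating the Gaussian kernel shows that $\partial_\theta p_\theta+\operatorname{div}(p_\theta m_\theta)=0$. The field $m_\theta$ is bounded and Lipschitz, so $Z_\theta\sim p_\theta$. The same equation reads
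\[
 \frac d{d\theta}\psi_\theta(Z_\theta)=\operatorname{tr}\nabla m_\theta(Z_\theta)\ge\|\nabla m_\theta(Z_\theta)\|,
\]
where the inequality uses $\nabla m_\theta\succeq0$. Integrate and use $\psi_0\ge0$.

(iii) The variable $\Theta G$ lies in unit balls with centers $x_1,\ldots,x_N$. Hence $e^{-\psi_\Theta(z)}\le\max_ie^{-(\|z-x_i\|-1)_+^2/2}$, and
\[
 \Pr(\Psi>u)\le N\int_{\R^D}e^{-u}\wedge e^{-(\|z\|-1)_+^2/2}\,dz\le CN(1+u)^{D/2}e^{-u}.\qedhere
\]
\end{proof}

\section{Proofs for Stability}\label{app:stability}

\subsection{Proof of the cube-root bound}

\begin{proposition}[Averaged comparison]\label{prop:average}
Let $0<s<1$, $\Theta\le1/s$, $\mu\in\cP(N,s)$ and $0<\eps\le1/2$. Put $\ell:=\log(e/(s\eps))$ and $\delta:=(\Lambda+\ell)^{D/2}\eps$. Let $Y$ be a random path as in Proposition~\ref{prop:path}, and suppose that
\[
 \Lambda_F\le\Lambda+\ell,\qquad \int_0^\Theta\|\Delta_\theta\|_{L^2(p_\theta)}d\theta\le\eps,\qquad \Bigl\|\int_0^\Theta\|\zeta_\theta\|\,d\theta\Bigr\|_{L^2}\le6\delta .
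\]
Then $\E[1\wedge r_\Theta]\le C\ell^{(D+5)/3}(N\delta)^{2/3}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Localization.}
We may assume $N\le(3/s)^D$. By Lemma~\ref{lem:geometry}(iii), we can choose $A=C\ell$ with $\Pr(\Psi>A)\le\eps$. On $\{\Psi\le A\}$, Proposition~\ref{prop:path} and Lemma~\ref{lem:geometry}(ii) give
\[
 \rho\wedge r_\Theta\le r_\tau\le e^\Psi V,\qquad
 V:=C\,\mathbf 1_{\{\Psi\le A\}}\int_0^\Theta\bigl\{(\Lambda+\ell)^{D/2}M_\theta(Z_\theta)+\|\zeta_\theta\|\bigr\}d\theta .
\]
By Lemma~\ref{lem:maximal} below and Chebyshev's inequality, $\Pr(V>x)\le C\delta^2/x^2$.

\textbf{Step 2: Product of the tails.}
Put $N':=N\ell^{D/2}$. For every real $u$, we have $\Pr(u<\Psi\le A)\le CN'e^{-u}$. This follows from Lemma~\ref{lem:geometry}(iii) for $0\le u\le A$ and is trivial otherwise. Therefore
\[
 \Pr(e^\Psi V>x)\le\inf_{u\in\R}C\Bigl\{N'e^{-u}+\frac{e^{2u}\delta^2}{x^2}\Bigr\}\le C\Bigl(\frac{N'\delta}x\Bigr)^{2/3}.
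\]

\textbf{Step 3: Integration.}
Since $1\wedge r\le(\rho\wedge r)/\rho$,
\[
 \E[1\wedge r_\Theta]\le\eps+\frac C\rho\int_0^\rho\Bigl(\frac{N'\delta}x\Bigr)^{2/3}dx\le\eps+C\Bigl(\frac{N'\delta}\rho\Bigr)^{2/3}.
\]
Finally, $\rho\ge c\ell^{-5/2}$ and $\eps\le\delta^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
Take $s=\sigma$, $\Theta=1/\sigma$ and $\zeta=0$. The hypotheses of Proposition~\ref{prop:average} follow from \eqref{eq:errors} and \eqref{eq:budget}. The pair $(\sigma Y_\Theta,\sigma Z_\Theta)$ couples $\widehat\pi_1$ and $\pi_1$, and $\Pr(\sigma r_\Theta>\sigma)\le\E[1\wedge r_\Theta]$. If $v$ is clipped, then $r_\Theta\le3\Theta$. Hence $\sigma r_\Theta$ and its square are at most $9(1\wedge r_\Theta)$.
\end{proof}

\subsection{Pathwise comparison and the maximal inequality}

By Lemma~\ref{lem:geometry}(i), $\sqrt{2\psi_\theta}$ is $1$-Lipschitz. For small $c$ in the definition of $\rho$, it follows that
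\begin{equation}
 |\psi_\theta(z')-\psi_\theta(z)|\le10\rho\sqrt{2A}+50\rho^2\le1
 \quad\text{if }\psi_\theta(z)\le A\text{ and }\|z'-z\|\le10\rho .
 \label{eq:flat}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
\textbf{Step 1: The population field near the trajectory.}
On $\{\Psi\le A\}$, we have $\psi_\theta(Z_\theta)\le A$ at all times. By \eqref{eq:flat} and Lemma~\ref{lem:geometry}(i), $\|\nabla^2m_\theta\|\le CA^{3/2}/(1+\theta)$ on $\mathcal B(Z_\theta,2\rho)$. On this ball, $m_\theta$ is thus Lipschitz with constant
\[
 \kappa_\theta:=\|\nabla m_\theta(Z_\theta)\|+\frac{C\rho A^{3/2}}{1+\theta}.
\]
The second term has integral at most $C\rho A^{5/2}\le1$. On the same ball, $\Delta_\theta$ is Lipschitz with constant $\lambda_\theta:=\Lip(F_\theta)+\kappa_\theta$. Since $K_\Theta\le A$, we have $\int_0^\Theta\lambda_\theta\,d\theta\le\Lambda_F+A+1$.

\textbf{Step 2: The error at the learned position.}
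Let $\eta:=1/(\Lambda_F+A)\le1$ and $\theta\le\tau$. If $r_\theta>0$, the ball $\mathcal B(Y_\theta,\eta r_\theta)$ lies in $\mathcal B(Z_\theta,2r_\theta)$ and fills a fraction $(\eta/2)^D$ of it. The infimum of $\|\Delta_\theta\|$ over the smaller ball is therefore at most $(2/\eta)^{D/2}M_\theta(Z_\theta)$. Consequently,
\[
 \|\Delta_\theta(Y_\theta)\|\le\eta\lambda_\theta r_\theta+(2/\eta)^{D/2}M_\theta(Z_\theta).
\]
For almost every $\theta$, the function $\Delta_\theta$ is continuous, so this also holds when $r_\theta=0$.

\textbf{Step 3: Integration.}
Write $\dot Y-\dot Z=\{m(Y)-m(Z)\}+\Delta(Y)+\zeta$. For almost every $\theta\le\tau$,
\[
 \dot r_\theta\le(\kappa_\theta+\eta\lambda_\theta)r_\theta+(2/\eta)^{D/2}M_\theta(Z_\theta)+\|\zeta_\theta\| .
\]
The coefficient of $r$ has integral at most $K_\theta-K_s+3$ over $[s,\theta]$. Solving this linear inequality with $r_0=0$ proves the claim.
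\end{proof}

\begin{lemma}[Maximal inequality along the flow]\label{lem:maximal}
For a measurable weight $\omega\ge0$, let $\Xi:=\mathbf 1_{\{\Psi\le A\}}\int_0^\Theta\omega_\theta M_\theta(Z_\theta)\,d\theta$. Then
\[
 \Pr(\Xi>x)\le\frac C{x^2}\Bigl(\int_0^\Theta\omega_\theta\|\Delta_\theta\|_{L^2(p_\theta)}d\theta\Bigr)^2,\qquad x>0 .
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and let $E:=\{\psi_\theta\le A,\ M_\theta>x\}$. Each point of $E$ is the center of a ball of radius at most $2\rho$ on which $\|\Delta_\theta\|^2$ has average above $x^2$. Vitali's lemma selects disjoint such balls $B_i$, with centers $z_i$, whose fivefold dilates cover $E$. By \eqref{eq:flat}, $p_\theta$ is within a factor $e$ of $p_\theta(z_i)$ on the $i$th dilate. Hence
\[
 \int_Ep_\theta\le e5^D\sum_ip_\theta(z_i)|B_i|\le\frac{e^25^D}{x^2}\|\Delta_\theta\|^2_{L^2(p_\theta)} .
\]
By Lemma~\ref{lem:geometry}(ii), the right-hand side bounds $\Pr(V_\theta>x)$, where $V_\theta:=\mathbf 1_{\{\Psi\le A\}}M_\theta(Z_\theta)$. For any event $O$,
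\[
 \E[V_\theta\mathbf 1_O]\le\int_0^\infty\Pr(O)\wedge\Pr(V_\theta>x)\,dx\le C\|\Delta_\theta\|_{L^2(p_\theta)}\Pr(O)^{1/2}.
\]
Take $O=\{\Xi>x\}$, integrate against $\omega_\theta\,d\theta$, and use $x\Pr(O)\le\E[\Xi\mathbf 1_O]$.
\end{proof}

\subsection{Proof of the linear bound}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textbf{Step 1: Reduction.}
Put $t_0=1-\eps$. Then $W_2(\widehat\pi_{t_0},\widehat\pi_1)\le B\eps$ and $W_2(\pi_{t_0},\pi_1)\le C\eps$. It suffices to bound the $L^2$ norm of $d_{t_0}$, where $d_t:=\sqrt{q_t}\,r_{\theta(t)}$ is the distance in the original coordinates. We have $\Theta\le1/\eps$ and $\Lambda_F\le\Lambda+C\ell$. Lemma~\ref{lem:geometry}(iii), with $N\le(3/\eps)^D$, gives a level $A=C\ell$ such that $\E[(1+\Psi)\mathbf 1_{\{\Psi>A\}}]\le\eps^2$.

Since $ta_t+b_t=1$, we can write $v^*=m_\theta+a_t\sqrt{q_t}\,\nabla\psi_\theta$, and $|a_t|\sqrt{q_t}\le\sqrt2$. The population trajectory thus has speed at most $1+2\sqrt\Psi$, and
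\begin{equation}
 |\dot d_t|\le B+1+2\sqrt\Psi .
 \label{eq:speed}
\end{equation}
In particular, $\{\Psi>A\}$ contributes at most $C(1+B)^2\eps^2$ to $\E d_{t_0}^2$.

\textbf{Step 2: Before the exit time.}
We have $\nabla_xv^*=a_tI_D+\theta'\nabla m_\theta$ with $\nabla m_\theta\succeq0$. So \eqref{eq:onesided} gives
$\sqrt{q_t}\,e^{K_{\theta(t)}-K_{\theta(s)}}\le e^{\Lambda^*}\sqrt{q_s}$ for $s\le t$.
Take $\omega_{\theta(t)}=\sqrt{q_t}$ in Lemma~\ref{lem:maximal}, so that
\[
 \int_0^\Theta\omega_\theta\|\Delta_\theta\|_{L^2(p_\theta)}d\theta=\int_0^{t_0}\|v-v^*\|_{L^2(\pi_t)}dt\le\eps .
\]
On $\{\Psi\le A\}$, Proposition~\ref{prop:path} yields $d_t\le V:=Ce^{\Lambda^*}(\Lambda+\ell)^{D/2}\Xi$ whenever $\theta(t)\le\tau$. Moreover,
\[
 \Pr(V>x)\le\delta^2/x^2,\qquad \delta:=Ce^{\Lambda^*}(\Lambda+\ell)^{D/2}\eps\ge\eps .
\]

\textbf{Step 3: After the exit time.}
Work on $\{\Psi\le A\}$. If $\tau=\theta(t_*)<\Theta$, then $1-t_*\le\sqrt{q_{t_*}}=d_{t_*}/\rho\le V/\rho$. By \eqref{eq:speed}, in all cases $d_{t_0}\le V+(B+3\sqrt A)V/\rho$, and also $d_{t_0}\le B+3\sqrt A$. Hence $d_{t_0}\le C(1+B)\ell^3(1\wedge V)$. It remains to note that
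\[
 \E(1\wedge V)^2\le\int_0^12x\Bigl(1\wedge\frac{\delta^2}{x^2}\Bigr)dx\le C\ell\delta^2 .\qedhere
\]
\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

Throughout, $\chi(x):=1\wedge(2-x)_+$. For an $h\mathbb Z^D$-periodic field, $\|w\|_{\rm per}$ is its root mean square over a period.

\subsection{The merging cascade}

\begin{lemma}[Cascade]\label{lem:cascade}
For $h>0$ and $0<\eta\le1/8$, there is an $h\mathbb Z^D$-periodic field $(w_\theta)_{0\le\theta\le1}$ with
\[
 \int_0^1\Lip(w_\theta)\,d\theta\le C/\eta,\qquad \|w_\theta\|_{L^\infty}\le Ch,\qquad \|w_\theta\|_{\rm per}\le Ch\eta^{D/2}.
\]
Its flow preserves every cube $h(\mathbf n+[0,1]^D)$, $\mathbf n\in\mathbb Z^D$. At time one, at least nine tenths of the volume of each cube has been carried to within sup-norm distance $he^{-1/\eta}$ of its center.
\end{lemma}

\begin{proof}
\textbf{Step 1: Scales.}
Distances in this proof are in the sup norm. Let $J:=\lfloor D\log_2(1/(4\eta))\rfloor$. For $0\le j\le J$, put
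\[
 h_j:=2^{-j}h,\qquad \eta_j:=2^{j/D}\eta,\qquad \Gamma_j:=h_j(\mathbb Z+\tfrac12)^D .
\]
Then $1/8<\eta_J\le1/4$. Let $\phi$ be the $1$-periodic function equal to $3x$ on $[-\frac18,\frac18]$ and to $\frac12-x$ on $[\frac18,\frac78]$. The field $u_j(z):=h_j(\phi(z_i/h_j))_{i\le D}$ is $3$-Lipschitz. It equals $x-z$ within distance $3h_j/8$ of any $x\in\Gamma_j$.

We run stages $j=J,J-1,\ldots,0$, each using a scalar multiple of $u_j$. The $i$th component of $u_j$ vanishes when $z_i\in h\mathbb Z$, so the cubes are preserved. We track a set of points that lie within $h_je^{-1/\eta_j}$ of $\Gamma_j$ after stage $j$.

\textbf{Step 2: The stages.}
Stage $J$ uses $u_J$ itself. Under $\dot x=\phi(x)$, every point of $(0,1)$ converges to $1/2$. After a time depending only on $D$, nine tenths of each cube of side $h_J$ is therefore within $h_je^{-8}\le h_je^{-1/\eta_j}$ of $\Gamma_j$, for $j=J$. These are the tracked points.

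Stage $j<J$ has local time $s\in[0,1/\eta_j]$ and uses the field
\[
 \chi\Bigl(\frac{\dist(z,\Gamma_j(s))}{\eta_jh_j}\Bigr)u_j(z),\qquad
 \Gamma_j(s):=\bigl\{x+e^{-s}h_j\varsigma/4:\ x\in\Gamma_j,\ \varsigma\in\{\pm1\}^D\bigr\}.
\]
Note that $\Gamma_j(0)=\Gamma_{j+1}$. A tracked point thus starts at $x+h_j\varsigma/4+y$, where
\[
 \|y\|_\infty\le h_{j+1}e^{-1/\eta_{j+1}}\le h_{j+1}\eta_{j+1}\le(\eta_j\wedge\tfrac18)h_j .
\]
Along the curve $x+e^{-s}(h_j\varsigma/4+y)$, the cutoff equals one and $u_j(z)=x-z$. This curve is therefore the trajectory, and it ends within $h_je^{-1/\eta_j}$ of $x$.

\textbf{Step 3: Costs.}
The support of the cutoff has relative volume at most $C\eta_j^D$, and on it $\|u_j\|\le Ch_j(e^{-s}+\eta_j)$. So the field has Lipschitz constant at most $C(1+e^{-s}/\eta_j)$. Over stage $j$, the time integrals of its Lipschitz constant, supremum and root mean square are at most
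\[
 C2^{-j/D}/\eta,\qquad C2^{-j}h,\qquad Ch_j\eta_j^{D/2}=C2^{-j/2}h\eta^{D/2},
\]
respectively. The same bounds hold for $j=J$. Their sums over $j$ are at most $C/\eta$, $Ch$ and $Ch\eta^{D/2}$.

Let $\widetilde w$ be the concatenated field and $T$ its duration. Reparametrize time onto $[0,1]$ by a clock whose rate is proportional to
\[
 1/T+\|\widetilde w\|_{L^\infty}/h+\|\widetilde w\|_{\rm per}/(h\eta^{D/2}).
\]
This function has integral at most $C$, which gives the two bounds at each time. The final map and the Lipschitz integral are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Here $m_\theta=0$, $p_\theta$ is the standard Gaussian density, $\Theta=2$, and $a_t,b_t$ are bounded. Take $\eta=C/\Lambda$ and $h=c(1\wedge\Lambda^{D/2}\eps)$. Let $F_\theta=w_\theta$ for $\theta\le1$ and $F_\theta=0$ afterwards. Let $v$ be the corresponding velocity composed with $\clip_B$, where $B=C\sqrt{\log(e/\eps)}$.

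Summing over cubes gives $\|w_\theta\|_{L^2(\pi_0)}\le C\|w_\theta\|_{\rm per}$. The projection is nonexpansive, and it changes $v^*$ by at most $\eps/2$ in $L^2(\pi_t)$. Hence $\cR(v)\le\eps^2$ and $\Lambda(v)\le\Lambda$ for suitable constants.

The projection does not affect trajectories that start in $\mathcal B(0,cB)$. For large $C$ and small $h$, the law of $Y_\Theta$ therefore puts mass at least $3/4$ within sup-norm distance $he^{-8}$ of the cube centers. The Gaussian law puts mass at most $1/2$ within distance $h/8$ of them. Thus $W_1(\widehat\pi_1,\pi_1)\ge ch$.
\end{proof}

\subsection{Trapping mass near hyperplanes}

\begin{lemma}[Trap]\label{lem:trap}
Let $h\le c$ and $\eta\le1/8$, and let $s_1,\ldots,s_k\in\R$ be $2h$-separated. For every $\mu$, there is a field $(F_\theta)_{0\le\theta\le1}$ with
\[
 \|F_\theta\|\le2,\qquad \int_0^1\Lip(F_\theta)\,d\theta\le C/\eta,\qquad \|\Delta_\theta\|_{L^2(p_\theta)}^2\le Ckh^3\eta^D .
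\]
Its time-one map is $\Phi_1\circ T$, where $T$ preserves each cube
$[s_i-\frac h2,s_i+\frac h2]\times h(\mathbf n+[0,1]^{D-1})$ and carries nine tenths of it to within sup-norm distance $he^{-1/\eta}$ of its center.
\end{lemma}

\begin{proof}
With $\mathbf e_1$ the first coordinate vector, put
\[
 \bar w_\theta(z):=\sum_{i=1}^k\chi(2|z_1-s_i|/h)\,w_\theta\bigl(z-(s_i-h/2)\mathbf e_1\bigr).
\]
The summands are supported in slabs of width $2h$ with disjoint interiors. So $\|\bar w_\theta\|\le Ch$ and $\Lip(\bar w_\theta)\le\Lip(w_\theta)+C$. Summing over the cubes that meet these slabs gives $\|\bar w_\theta\|^2_{L^2(\pi_0)}\le Ckh\|w_\theta\|^2_{\rm per}$. The cutoffs equal one on the stated cubes, so the flow $T_\theta$ of $\bar w$ has the required property at time one.

For $\theta\le1$, Lemma~\ref{lem:geometry}(i) bounds $\nabla m_\theta$ and $\nabla^2m_\theta$ uniformly. Hence $\nabla\Phi_\theta$, $\nabla^2\Phi_\theta$ and $\nabla(\Phi_\theta^{-1})$ are bounded by $C$. The field
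\[
 F_\theta:=m_\theta+(\nabla\Phi_\theta\,\bar w_\theta)\circ\Phi_\theta^{-1}
\]
has flow $\Phi_\theta\circ T_\theta$. The three bounds follow, since $\Phi_\theta$ pushes $\pi_0$ to $p_\theta$.
\end{proof}

We call the points carried near the centers \emph{trapped}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: The common scheme.}
In both parts, $F_\theta$ is given by Lemma~\ref{lem:trap} on $[0,1]$, equals $m_\theta$ on $(1,\theta_1)$, and is specified below on $[\theta_1,\Theta]$. A trajectory from $z$ is then at $\Phi_{\theta_1}(Tz)$ at time $\theta_1$. In part (ii), put $N=1$ in the formulas of this step. We use $k\asymp N$ slabs and
\[
 \eta=C/\Lambda,\qquad h=c\min\bigl\{1/N,(\Lambda^D\eps^2/N)^{1/3}\bigr\}.
\]
For suitable constants, the first phase has Lipschitz integral at most $\Lambda/2$ and error $\|\Delta_\theta\|_{L^2(p_\theta)}\le\eps/2$. We will verify three properties.
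\begin{enumerate}
\item[(a)] On $[\theta_1,\Theta]$, $\|F_\theta\|\le2$ and $\|\Delta_\theta\|_{L^2(p_\theta)}\le\sigma\eps/2$.
\item[(b)] $\int_1^\Theta\Lip(F_\theta)\,d\theta\le\Lambda/4$.
\item[(c)] With probability at least $cNh$, the endpoint $Y_\Theta/\Theta$ is at distance at least $1/4$ from $\operatorname{supp}\mu$.
\end{enumerate}
By \eqref{eq:errors} and \eqref{eq:budget}, (a) and (b) give a clipped velocity with the stated bounds. Note that $Nh\ge c\eps$. The mass of $\pi_1$ at distance more than $1/8$ from $\operatorname{supp}\mu$ is at most $Ce^{-1/(256\sigma^2)}$. This is less than half the mass in (c) once the constant bounding $\sigma\sqrt\ell$ is small. Every coupling therefore moves mass $cNh$ by at least $1/8$, which proves the theorem.

In the last phase we use the coordinate $y=z/\theta$, which obeys
\begin{equation}
 \frac{dy}{d\log\theta}=F_\theta(\theta y)-y .
 \label{eq:y}
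\end{equation}

\paragraph{Step 2: Collinear atoms, middle phase.}
For part (i), take $\theta_1=C_1N\sqrt\ell$ with $C_1$ large. The hypothesis on $N$ ensures $e\theta_1\le\Theta$. The population flow acts only on the first coordinate.

Consider the atom nearest to $z_1/\theta$, and put $\kappa=\theta^2/N^2$. On either side of this atom, the ratio of the posterior weights at index distances $j+1$ and $j$ is at most $e^{-\kappa j}$. Conditionally on a side, the index distance is thus stochastically dominated by the law proportional to $e^{-\kappa j(j-1)/2}$ on $\{0,1,\ldots\}$. That law has second moment at most $C(1+1/\kappa)$. Hence $\Lip(m_\theta)\le C(\theta/N^2+1/\theta)$. Together with $\Lip(m_\theta)\le\theta$, this gives
\[
 \int_0^{\theta_1}\Lip(m_\theta)\,d\theta\le C\ell,\qquad \Lip(\Phi_{\theta_1})\le e^{C\ell}.
\]

For integers $i\in[N/3,2N/3]$, let $x_i=(i-\frac12)/N$, a midpoint between two atoms. There are at least $N/5$ such indices. Let $s_i$ be the first coordinate that $\Phi_{\theta_1}$ sends to $\theta_1x_i$. The scalar flow is increasing, so
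\[
 \Pr(\xi_1\le s_i)=\Pr(G_1+\xi_1/\theta_1\le x_i).
\]
This differs from $i/N$ by at most $\Pr(|\xi_1|>\theta_1/(2N))\le1/(10N)$. The $s_i$ therefore lie in $[-1,1]$ and are $1/N$-separated.

Apply Lemma~\ref{lem:trap} to these points. Keep the trapped points in cubes whose last $D-1$ coordinates lie in $[0,1]$. Their Gaussian mass is at least $cNh$. Since $1/\eta\ge C\ell$, each of them satisfies, at time $\theta_1$,
\begin{equation}
 |y_1-x_i|\le e^{C\ell-1/\eta}/\theta_1\le\frac1{8N},\qquad y_2\ge0 .
 \label{eq:trapped}
\end{equation}

\paragraph{Step 3: Collinear atoms, last phase.}
Let $\varphi:\R\to[0,1]$ be $2$-Lipschitz and equal to $j/(2N)$ within distance $1/(8N)$ of $j/(2N)$, for $0\le j\le2N$. Let $O$ be the closed $1/(8N)$-neighborhood of the atoms. Define
\[
 F_\theta(\theta y):=\bigl(\varphi(y_1),\ 1\wedge\gamma_\theta\dist(y,O),\ 0,\ldots,0\bigr),\qquad
 \gamma_\theta:=\begin{cases}32\log(1+N),&\theta\le e\theta_1,\\16,&\theta>e\theta_1.\end{cases}
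\]
Then $\Lip(F_\theta)\le(2+\gamma_\theta)/\theta$, whose integral is at most $C\ell$. With Step~2, this proves (b). Also, $F_\theta(\theta G+\xi)=G$ whenever $\|\xi\|\le\theta/(8N)$. Conditional Jensen's inequality gives
\[
 \|\Delta_\theta\|_{L^2(p_\theta)}^2\le\E\|F_\theta(\theta G+\xi)-G\|^2\le9\Pr(\|\xi\|>C_1\sqrt\ell/8),
\]
which proves (a).

By \eqref{eq:y}, the first coordinate of a point satisfying \eqref{eq:trapped} moves monotonically toward $x_i$. Its distance to every atom remains at least $\frac3{8N}\vee|y_2|$, so $\dist(y,O)\ge\frac18(1/N+|y_2|)$. While $0\le y_2\le1/2$, it follows that
\[
 \frac{dy_2}{d\log\theta}\ge\frac12\wedge\frac{\gamma_\theta}{16}\Bigl(\frac1N+y_2\Bigr)>0 .
\]
The logarithmic time needed to reach $y_2=1/4$ is at most $\frac12+\frac{16\log(1+N/4)}{32\log(1+N)}\le1$. Thus $y_2\ge1/4$ from time $e\theta_1$ on. This proves (c) and part (i).

\paragraph{Step 4: A smooth hairpin.}
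For part (ii), choose $g^*=(g_1,g_2,0,\ldots,0)\in C^\infty([0,1])$ such that
\[
 g_1(1-u)=-g_1(u),\qquad g_2(1-u)=g_2(u),\qquad (g_1,g_2)(u)=(\tfrac12,4u-\tfrac12)\ \text{ on }[0,\tfrac14],
\]
and $|g_1|\le\frac12\le g_2\le\frac34$ on $[\frac14,\frac34]$. The image consists of the segments $\{\pm\frac12\}\times[-\frac12,\frac12]$ and a connecting arc. By symmetry, the population flow preserves $\{z_1=0\}$. It fixes the coordinates $z_3,\ldots,z_D$, which do not affect the posterior.

Let $y_1=0$, $y_2\in[-\frac38,-\frac18]$ and $\theta\ge1$. In the first two coordinates, the segments have unnormalized posterior weight at least $ce^{-\theta^2/8}/\theta$. The arc is at distance at least $5/8$, so its weight is at most $e^{-25\theta^2/128}$. Given the segments, $G_2$ is $\mathcal N(y_2,\theta^{-2})$ conditioned on $[-\frac12,\frac12]$. Hence the second coordinate of $m_\theta(\theta y)-y$ is at most $Ce^{-c\theta^2}$ in absolute value.

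By \eqref{eq:y} with $F=m$, there is a fixed $\theta_0$ with the following property. A population trajectory with $y_1=0$ and $y_2(\theta_0)\in[-\frac5{16},-\frac3{16}]$ keeps $y_2\in[-\frac38,-\frac18]$ at all later times. It then stays at distance at least $1/2$ from the curve. Pulling back by $\Phi_{\theta_0}$, these trajectories start in $\{0\}\times I\times\R^{D-2}$ for a fixed nondegenerate compact interval $I$.

\paragraph{Step 5: Freezing the trapped mass.}
By Lemma~\ref{lem:geometry}(iii), choose $A=C\ell$ with $\Pr(\Psi>A)\le(\sigma\eps/6)^2$. Put $\theta_1=8\sqrt A$. We may assume $\theta_0\vee4\sqrt D\le\theta_1\le\Theta$. Use Lemma~\ref{lem:trap} with $k=1$ and $s_1=0$, and keep the cubes centered in $\{0\}\times I\times[-1,1]^{D-2}$. Their trapped points have Gaussian mass at least $ch$.

We have $\Lip(\Phi_{\theta_1})\le e^{\theta_1^2/2}$ and $1/\eta\ge C\ell$. At time $\theta_1$, each trapped point is therefore within distance one of the population trajectory of its cube center. So $\|y\|\le2$ and $\dist(y,\operatorname{supp}\mu)\ge1/4$ at that time. For $\theta\ge\theta_1$, define
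\[
 F_\theta(z):=\clip_2\Bigl(\frac{z-\chi(\psi_\theta(z)/A)\nabla\psi_\theta(z)}\theta\Bigr).
\]
This equals $m_\theta$ on $\{\psi_\theta\le A\}$. Hence $\|\Delta_\theta\|^2_{L^2(p_\theta)}\le9\Pr(\Psi>A)$, which proves (a).

On $\{\psi_\theta\le2A\}$, Lemma~\ref{lem:geometry}(i) gives $\|\nabla\psi_\theta\|^2\le4A$ and $\|\nabla^2\psi_\theta\|\le1+4A$. Thus $\Lip(F_\theta)\le CA/\theta$, and
\[
 \int_1^\Theta\Lip(F_\theta)\,d\theta\le\frac{\theta_1^2}2+CA\log\frac\Theta{\theta_1}\le C\ell\log\frac1{\sigma\sqrt\ell}.
\]
This proves (b). Finally, a trapped $y$ has $\psi_\theta(\theta y)\ge\theta^2/32\ge2A$ for all $\theta\ge\theta_1$. So $F_\theta(\theta y)=y$, and by \eqref{eq:y} the point does not move. This proves (c) and part (ii).\qed

\section{Euler Discretization}\label{app:euler}

\begin{proof}[Proof of Proposition~\ref{prop:euler}]
Take $\widetilde Z_0=Z_0$ and define $Y_\theta:=Z_0+\int_0^\theta F_s(\widetilde Z_{\lfloor s/h\rfloor})\,ds$. The sequence $\widetilde Z_k-Y_{kh}$ is a martingale whose increments have second moment at most $4h^2$. By Doob's inequality and $\|F\|\le2$,
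\[
 Q:=\sup_{\theta\le\Theta}\|\widetilde Z_{\lfloor\theta/h\rfloor}-Y_\theta\|
 \quad\text{satisfies}\quad
 \|Q\|_{L^2}\le4h\sqrt S+2h\le\frac{6\eps}{\sqrt{\Lambda+\ell}} .
\]
Moreover, $\dot Y_\theta=F_\theta(Y_\theta)+\zeta_\theta$ with $\int_0^\Theta\|\zeta_\theta\|d\theta\le(\Lambda+\ell)Q$. Proposition~\ref{prop:average} therefore applies with $s=\sigma$. Since $r_\Theta\le3\Theta$, the proof of Theorem~\ref{thm:cube} gives \eqref{eq:cube} for the law of $\sigma Y_\Theta$. The remaining difference $\sigma(\widetilde Z_S-Y_\Theta)$ has $L^2$ norm at most $6\eps$, which is absorbed by the right-hand side of \eqref{eq:cube}.
\end{proof}

\end{document}
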